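# Two Environments Can Identify VAEs with Non-Smooth Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifiability theorems for variational autoencoders with general nonlinear decoders require a number of environments that grows with the latent dimension $d$. We show that this growth can be avoided when the priors are not smooth. Take two priors with positive, locally Lipschitz factors over a graph, and perturb the factors of one in a Hölder norm of any exponent below one. For a Baire-generic perturbation, these two environments constrain the decoder as much as all environments with that factorization together. Suppose that decoders are homeomorphisms onto their image, and that the additive noise is known and can be deconvolved. Then the two environments determine the sparsest latent Markov network, and the latent variables up to the mixing that this network permits. Neither prior has to be known. For independent latent variables, the same identification holds almost surely under a Brownian perturbation. For any non-complete graph, one environment never suffices, and fewer than $d$ never suffice if the densities are $C^1$.

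## 1 Introduction

A variational autoencoder (VAE) explains an observation $Y$ by a latent code $X\in\mathbb R^d$. One distribution of $Y$ does not determine the code [5]. A standard remedy is to observe several environments $c$ that share a decoder $f$ and differ in their priors:

$$X\sim p_c,\qquad \epsilon\sim g_\epsilon,\qquad Y=f(X)+\epsilon. \tag{1}$$

Each environment is a separate experiment or population, so the number required is a central cost of this approach. For general decoders, the known results use:

- $K+1$ environments for an exponential family with $K$ sufficient statistics [9];
- $2d+1$ for nonparametric independent latents [6];
- $2d+|E|+1$ for a latent Markov network with edge set $E$ [21].

Xi and Bloem-Reddy [18, 19] showed that the indeterminacies of (1) are exactly the maps that transport all priors simultaneously. Their analysis uses no derivatives, and they describe a trade-off between identifiability and the number of environments whose priors are constrained. We ask how small that number can be in their derivative-free setting, when the priors are learned and only their factorization is constrained.

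**Theorem 1.1** (Informal statement of Theorems 2.3 and 2.5 and Corollary 2.4). *Assume known noise with a non-vanishing characteristic function. Let two positive priors factorize over a directed or undirected graph, with the factors of one Baire-generic in a Hölder class of exponent $\alpha<1$. Any injective Borel decoder that explains these two environments with some factorization also explains every other environment of the original graph with that factorization. Among decoders that are homeomorphisms onto their image, the sparsest explanation has the true Markov network. It recovers $X_i$ up to mixing with those neighbors of $i$ that are adjacent to all its other neighbors.*

This is the conclusion of [21], with two environments in place of $2d+|E|+1$ and continuous decoders in place of $C^2$ ones. The price is that the priors cannot both be smooth. Proposition 2.8 shows that this price is unavoidable for $d\ge3$.

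The argument starts from the log-likelihood ratio $r=\log(p_1/p_0)$, whose value does not depend on the choice of latent coordinates. Suppose a competing model makes two of its coordinates conditionally independent. The corners of a rectangle in those coordinates then satisfy

$$r(x^1)+r(x^4)=r(x^2)+r(x^3). \tag{2}$$

For smooth $r$, this equation has many accidental solutions. For generic Hölder $r$ we show that, off a null set, it has none: the four points must pair up in the true coordinates as well. A topological argument then turns this into identifiability.

## 2 A Two-Environment VAE Model

Throughout, $d\ge2$ and $[d]=\{1,\dots,d\}$. All priors have strictly positive Borel densities, and "a.e." refers to Lebesgue measure.

### 2.1 Model Details

As in [18], decoders are injective Borel maps $\mathbb R^d\to\mathbb R^m$ with a common image $\mathcal Y$. The noise is independent of $X$, and has a fixed law whose characteristic function vanishes nowhere.

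Two parametrizations $(f;p_0,p_1)$ and $(\tilde f;q_0,q_1)$ are *equivalent* if they give the same law of $Y$ in both environments. Their indeterminacy is $A=\tilde f^{-1}\circ f$. We call the decoders *continuous* if both are homeomorphisms onto $\mathcal Y$. For proper continuous injections the common image is automatic, since it is the support of the law of $f(X)$.

A *structure* $\Delta$ is a family of subsets of $[d]$, called faces, that contains all singletons and is closed under taking subsets. Its maximal faces are its *facets*. A function is *$\Delta$-additive* if it has the form $\sum_{F\in\Delta}g_F(x_F)$ with real Borel $g_F$. We write $p\in\mathcal P(\Delta)$ if $\log p$ agrees a.e. with such a function. This covers:

- independent latents, where $\Delta=\Delta_0$ has singleton facets;
- Markov networks, where the faces are the cliques of a graph;
- causal models on a directed acyclic graph (DAG), where the faces are the subsets of the families $\{i\}\cup\mathrm{pa}(i)$.

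### 2.2 Model Identifiability

Let $\mathrm{cl}(i)$ be the intersection of the facets of $\Delta$ that contain $i$.

**Definition 2.1.** Given structures $\Delta$ and $\Delta'$, a homeomorphism $A$ of $\mathbb R^d$ is *aligned* if there is a permutation $\pi$ with $\pi(\Delta)=\Delta'$ such that each $A_{\pi(i)}$ is a function of $x_{\mathrm{cl}(i)}$ alone.

We have $\mathrm{cl}(i)=\{i\}$ for independent latents, and also for pairwise interactions in which every variable has at least two neighbors. Aligned then means coordinatewise, up to a permutation.

No number of environments can exclude aligned maps. An aligned diffeomorphism has an aligned inverse and a block triangular Jacobian, with each diagonal block a function of one face. It therefore carries all of $\mathcal P(\Delta)$ into $\mathcal P(\Delta')$.

To state our condition on the priors, call a signed measure $\mu=\sum_{k=1}^N\sigma_k\delta_{x^k}$ a *relation* if $N\le2^d$, $\sigma_k=\pm1$ and $\sum_k\sigma_k=0$. Write $\mu_F$ for its marginal on the coordinates in $F$.

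**Definition 2.2.** A function $r$ *separates* $\Omega\subseteq\mathbb R^d$ if every relation with points in $\Omega$ satisfies

$$\int r\,d\mu=0\ \Longrightarrow\ \mu_F=0\ \text{ for all }F\in\Delta .$$

A pair $p_0,p_1\in\mathcal P(\Delta)$ is *separating* if $\log(p_1/p_0)$ separates a Borel set of full measure.

The condition concerns only the true priors. In the following Theorem, the competing priors need not be generic or even continuous.

**Theorem 2.3.** *Let $p_0,p_1\in\mathcal P(\Delta)$ be separating. Let $(\tilde f;q_0,q_1)$ be equivalent to $(f;p_0,p_1)$, with $q_0,q_1\in\mathcal P(\Delta')$ for some structure $\Delta'$ on $[d]$.*

1. *$A$ carries every prior in $\mathcal P(\Delta)$ to a prior in $\mathcal P(\Delta')$.*
2. *If $q_0=p_0$ and $q_1=p_1$, then $\tilde f=f$ a.e.*
3. *If $\Delta=\Delta'=\Delta_0$, then $x_i=h_i(A_{\pi(i)}(x))$ a.e., for a permutation $\pi$ and functions $h_i$ that are injective off null sets.*
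4. *If the decoders are continuous, then $\pi(\Delta)\subseteq\Delta'$ for some permutation $\pi$. If also $\Delta'$ has no more faces than $\Delta$, then $A$ is aligned.*

Part 1 says that a third environment from $\mathcal P(\Delta)$ cannot refute a model that fits the first two. Part 2 gives the strong identifiability of [18] with two fixed priors. Parts 3 and 4 let both priors be learned.

Let $G$ be the graph whose edges are the two-element faces of $\Delta$. For a causal model this is the moral graph. Let $N[i]$ consist of $i$ and its neighbors in $G$.

**Corollary 2.4.** *In Theorem 2.3, suppose that the decoders are continuous and that $q_0,q_1$ factorize over the cliques of a graph $G'$. Then $G$ is isomorphic to a subgraph of $G'$. If $G'$ has no more edges than $G$, there is an isomorphism $\pi:G\to G'$ such that $A_{\pi(i)}$ depends only on those $x_j$ with $N[i]\subseteq N[j]$.*

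### 2.3 Typical Priors

Start from a reference pair $p_0,p$ of one of two kinds, and perturb $p$ by a collection $u$ of bounded functions.

- **Undirected.** Both densities are products of positive, locally Lipschitz factors indexed by the facets of $\Delta$. Set $p^u\propto p\exp(\sum_Fu_F(x_F))$.
- **Directed.** Both are products of positive, locally Lipschitz conditional densities along a DAG. Set $p^u(x_i\mid x_{\mathrm{pa}(i)})\propto p(x_i\mid x_{\mathrm{pa}(i)})\exp u_F(x_F)$, where $F=\{i\}\cup\mathrm{pa}(i)$. This is a soft intervention on every node.

Fix $\alpha\in[0,1)$. Let $\mathcal B_\alpha$ be the Banach space of collections $u=(u_F)$ in which each $u_F$ lies in the closure of $C_c^\infty(\mathbb R^F)$ under the norm

$$\|v\|_\alpha=\sup|v|+\sup_{x\neq y}\frac{|v(x)-v(y)|}{|x-y|^\alpha}.$$

**Theorem 2.5.** *For every reference pair of either kind, the set of $u$ for which $(p_0,p^u)$ is separating contains a dense $G_\delta$ subset of $\mathcal B_\alpha$.*

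There are also explicit exponential families in which almost every pair is separating. Let $U=\sum_{n\ge1}2^{-n}\xi_n$, with independent $\xi_n\sim\mathrm{Bernoulli}(1/(n+1))$. Its law is atomless with support $[0,1]$, so its quantile function $Q$ is a homeomorphism of $[0,1]$. Put $\tau=Q\circ\Phi$, where $\Phi$ is the standard Normal distribution function.

**Theorem 2.6.** *Let $T(x)$ list the nonconstant monomials of degree less than $2^d$ in $\tau(x_1),\dots,\tau(x_d)$ whose variables form a face of $\Delta$. Let $p\in\mathcal P(\Delta)$ and $p_c\propto p\exp(\eta_c^\top T)$. Then $(p_0,p_1)$ is separating for a.e. $(\eta_0,\eta_1)$.*

For independent latents and continuous decoders, it is enough that $r$ separate a dense set formed by its local maximizers. This covers a standard random model of a density.

**Theorem 2.7.** *Let $p_0$ and $p$ be products of continuous positive densities on $\mathbb R$. Let $W_1,\dots,W_d$ be independent Brownian motions, let $\kappa>0$, and set*

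$$p_1(x)\propto p(x)\exp\Big(\kappa\sum_iW_i(\Phi(x_i))\Big).$$

*Almost surely, the following holds for all continuous decoders $f,\tilde f$ and all $q_0,q_1\in\mathcal P(\Delta_0)$. If $(\tilde f;q_0,q_1)$ is equivalent to $(f;p_0,p_1)$, then $A$ is coordinatewise up to a permutation.*

### 2.4 Fewer Environments and Smoother Priors

The next result applies the rotation construction of [5] inside level sets of the likelihood ratios.

**Proposition 2.8.** *Consider $k\le d-1$ priors with continuous positive densities, whose ratios are $C^1$ on some nonempty open set. There is a homeomorphism other than the identity that preserves all of them and equals the identity outside a compact set. If $[d]\notin\Delta$, it is not aligned.*

The case $k=1$ shows that two environments are necessary. The case $k=2$ shows that, for $d\ge3$ and $[d]\notin\Delta$, the Hölder classes in Theorem 2.5 cannot be replaced by $C^1$.

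## 3 Inference in Two Environments

### 3.1 Smooth Priors at Finite Precision

Exact identification uses structure at arbitrarily small scales. For independent latents, the same mechanism works at a fixed scale, with smooth priors and an inexact fit.

Split $[-1,1]$ into $n$ intervals of length $\ell=2/n$. Call a continuous function $r(x)=\sum_ir_i(x_i)$ an *$(\ell,\varepsilon)$-comb* if the following hold.

1. On each interval, $r_i$ increases to a peak and then decreases. The peak exceeds both endpoint values by at least $5\varepsilon$.
2. Each $r_i$ is nondecreasing on $(-\infty,-1]$ and nonincreasing on $[1,\infty)$.
3. Let $M$ be the set of $n^d$ points whose coordinates are all peaks. Every four-point relation in $M$ with a nonzero one-dimensional marginal has $|\int r\,d\mu|>4\varepsilon$.

For example, take one smooth bump in each interval, with independent heights uniform on $[1,2]$, and $\varepsilon\le1/5$. A union bound shows that this is a comb with probability at least $1-8\varepsilon n^{4d}$.

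**Theorem 3.1.** *Let $r$ be an $(\ell,\varepsilon)$-comb. Let $A$ be an $L$-bi-Lipschitz homeomorphism of $\mathbb R^d$, with $3\sqrt d\,L^2\ell<2$. Suppose a continuous $s(z)=\sum_js_j(z_j)$ satisfies $\sup|s\circ A-r|\le\varepsilon$. Then there is a permutation $\pi$ such that*

$$|A_{\pi(i)}(x)-A_{\pi(i)}(x')|\le3\sqrt d\,L\ell\qquad\text{whenever }x,x'\in[-1,1]^d\text{ and }x_i=x'_i .$$

In the noiseless case, $s\circ A$ is the logit of a classifier of the two environments that is additive in the learned features, as in contrastive learning [4, 6]. For the random comb, a uniform logit error of order $\ell^{4d}$ forces disentanglement at resolution of order $\ell$.

### 3.2 Stability and Consistency

For general structures we have a qualitative statement. Let $\mathcal F_0$ be a set of proper continuous injective decoders, and let $\mathcal P_0\subset\mathcal P(\Delta)$ be a set of continuous densities. Assume that both are compact under locally uniform convergence.

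**Proposition 3.2.** *Let $p_0,p_1\in\mathcal P_0$ be separating, and let $\delta,R>0$. There is $\gamma>0$ with the following property. Suppose $(f;p'_0,p'_1)$ and $(\tilde f;q_0,q_1)$ lie in $\mathcal F_0\times\mathcal P_0^2$. Suppose that, for $c=0,1$, we have $\|p'_c-p_c\|_1\le\gamma$ and the two laws of $Y$ are within Prokhorov distance $\gamma$. Then $\sup_{|x|\le R}|f(x)-\tilde f(A(x))|\le\delta$ for some aligned $A$, with $\Delta'=\Delta$.*

Approximate identifiability thus extends to all nearby priors in $\mathcal P_0$, including smooth ones. Consistency also follows. Choose the parameter that minimizes the larger of the two Prokhorov distances to the empirical laws. If the true parameter lies in $\mathcal F_0\times\mathcal P_0^2$ and has separating priors, the fitted laws converge almost surely to the true ones. The fitted decoder then converges up to aligned maps.

## 4 Related Works

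We take the transport description of indeterminacy, and the invariance of density ratios, from Xi and Bloem-Reddy [18, 19]. Their strong identifiability theorem fixes $K+1$ priors, and $K\ge d$ when the sufficient statistic is continuous and injective.

The closest result for dependent latents is that of Zhang et al. [21]. The sparsity criterion and the form of the conclusion in Corollary 2.4 are theirs. Their proof uses linear independence of first and second derivatives across environments. Ng et al. [16] recover the DAG of additive and heteroscedastic noise models using more environments. Our hypotheses on the priors and theirs are not nested.

Smaller numbers of environments are known for restricted decoders, including linear [12], triangular [14, 19], volume-preserving [20] and piecewise affine [10] ones. Non-smooth priors have been used with a single environment. Discontinuities identify quantized factors under diffeomorphisms [2], and kinks identify sources under analytic decoders [13]. Those arguments use the inability of a regular decoder to erase a singularity of the density. A homeomorphism can erase one, and our argument uses the arithmetic of the likelihood ratio instead.

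Using Baire category to produce injectivity or rational independence is classical [3, 7, 15]. The covering argument for Theorem 2.6 comes from embedding theory [1, 17]. Lemma A.1.2 is the inversion formula behind the Hammersley–Clifford theorem [11]. Our contributions are the separation criterion, its validity for typical structured priors, and the derivative-free rigidity results that turn it into identifiability.

## 5 Limitations and Future Work

For dependent latents, our notions of typicality are Baire category and Lebesgue measure within a special exponential family. We have not proved an analogue of Theorem 2.7 for Gaussian process interactions. For causal models we identify the structure generated by the families, and we do not claim to orient edges. The noise law is assumed known.

Fewer environments may require many more samples. The accuracy that suffices for random combs is exponentially small in $d$, and Proposition 3.2 gives no rate. The optimal trade-off between environments and samples remains open, and we report no experiments.

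## A Appendix

### A.1 Theoretical Development

Write $\varphi=A^{-1}$, $r=\log(p_1/p_0)$ and $s=\log(q_1/q_0)$. True coordinates are denoted by $x$ and competing coordinates by $z$. The subscript $\#$ denotes pushforward.

**Lemma A.1.1** ([18]). *For equivalent parametrizations, $A$ and $\varphi$ are Borel and preserve null sets, $A_\#p_c=q_c$, and $s=r\circ\varphi$ a.e.*

*Proof.* Injective Borel maps have Borel inverses [8, Corollary 15.2]. Dividing by the characteristic function of the noise gives $f_\#p_c=\tilde f_\#q_c$, so $A_\#p_c=q_c$. Null sets are preserved because $p_0$ and $q_0$ are positive. Pushing forward $p_1=e^rp_0$ gives $q_1=e^{r\circ\varphi}q_0$ a.e. □

For points $z,z'$ and $J\subseteq[d]$, let $z^J$ take its coordinates in $J$ from $z'$ and the rest from $z$. Define

$$\nu_S(z,z')=\sum_{J\subseteq S}(-1)^{|J|}\delta_{z^J},\qquad \square_Sg(z,z')=\int g\,d\nu_S(z,z').$$

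For nonempty $S$, the measure $\nu_S$ is a relation. For $S_0\subseteq S$ we have

$$\nu_S(z,z')=\sum_{J\subseteq S\setminus S_0}(-1)^{|J|}\nu_{S_0}(z^J,z'). \tag{3}$$

Given a null set, all the points $z^J$ avoid it for a.e. $(z,z')$.

**Lemma A.1.2.** *A function $g$ on a product set is $\Delta'$-additive if and only if $\square_Sg=0$ for all $S\notin\Delta'$. On $\mathbb R^d$, the same holds with both statements read a.e.*

*Proof.* If $S\notin\Delta'$ and $F\in\Delta'$, some $k\in S$ is not in $F$. Then (3) with $S_0=\{k\}$ shows that $\square_S$ annihilates functions of $z_F$. Conversely, Möbius inversion gives

$$g(z')=\sum_{S\subseteq[d]}(-1)^{|S|}\square_Sg(z,z').$$

For fixed $z$, the term indexed by $S$ depends only on $z'_S$. In the a.e. case, use Fubini's theorem to choose $z$ so that the terms with $S\notin\Delta'$ vanish for a.e. $z'$. □

The summands produced by this formula are continuous when $g$ is.

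**Lemma A.1.3.** *Let $\psi$ be a real function on a product set with $\psi_\#\nu_{\{j,k\}}(z,z')=0$ for all $j\ne k$ and all $z,z'$. Then $\psi$ is a function of a single coordinate. On $\mathbb R^d$, the same holds with both statements read a.e.*

*Proof.* By (3) and Lemma A.1.2, $\psi=\sum_jw_j(z_j)$. The hypothesis also gives

$$0=\square_{\{j,k\}}(\psi^2)=2\big(w_j(z_j)-w_j(z'_j)\big)\big(w_k(z_k)-w_k(z'_k)\big).$$

The two factors involve disjoint variables, so at most one $w_j$ is nonconstant. □

#### A.1.1 Rigidity of Homeomorphisms

The next Proposition replaces the Jacobian calculations of the smooth theory. We use invariance of domain: a continuous injection from an open subset of $\mathbb R^a$ into $\mathbb R^a$ is open, and none exists from a nonempty open subset of $\mathbb R^a$ into $\mathbb R^b$ when $b<a$.

**Proposition A.1.4.** *Let $\varphi$ be a homeomorphism of $\mathbb R^d$ such that*

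$$(\varphi_F)_\#\nu_S(z,z')=0\qquad\text{for all }F\in\Delta,\ S\notin\Delta',\ z,z'\in\mathbb R^d. \tag{4}$$

*Then $\pi(\Delta)\subseteq\Delta'$ for some permutation $\pi$. If $|\Delta'|\le|\Delta|$, then $A=\varphi^{-1}$ is aligned.*

*Proof.* A box is a product of nonempty open intervals. Call a box $U$ *regular* if, for every pair $(i,k)$, either $\varphi_i$ does not depend on $z_k$ on $U$, or it depends on $z_k$ on every box inside $U$. Every box contains a regular one, obtained by shrinking at most $d^2$ times. For regular $U$, let $D_U(F)$ be the set of $k$ such that $\varphi_F$ depends on $z_k$ on $U$.

*Step 1: $D_U(F)\in\Delta'$ for every $F\in\Delta$.* Put $S=D_U(F)$. Take distinct $J,J'\subseteq S$, say with $k\in J\setminus J'$. The set of $(z,z')\in U\times U$ with $\varphi_F(z^J)=\varphi_F(z^{J'})$ is closed.

Suppose this set contains a box. The right side of the equation does not involve $z'_k$. So $\varphi_F$ does not depend on its $k$th argument on the box swept out by $z^J$, contrary to regularity.

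It follows that the $2^{|S|}$ points $\varphi_F(z^J)$, $J\subseteq S$, are distinct for an open dense set of $(z,z')\in U\times U$. For such a pair $(\varphi_F)_\#\nu_S\neq0$, and (4) gives $S\in\Delta'$.

*Step 2: a local permutation.* Let $S\subseteq[d]$, and let $I$ be the set of $i$ such that $D_U(\{i\})$ meets $S$. Varying $z_S$ within $U$ changes only $\varphi_I$. Thus an open subset of $\mathbb R^S$ injects continuously into $\mathbb R^I$, and $|I|\ge|S|$.

By Hall's marriage theorem, there is a permutation $\pi_U$ with $\pi_U(i)\in D_U(\{i\})$ for all $i$. Then $\pi_U(F)\subseteq D_U(F)\in\Delta'$ for all $F\in\Delta$, which proves the first claim.

From now on assume $|\Delta'|\le|\Delta|$. Then $\pi_U(\Delta)=\Delta'$ for every regular $U$. For each facet $F$, the set $\pi_U(F)$ is a facet of $\Delta'$ and therefore equals $D_U(F)$.

*Step 3: from a box to whole slices.* Let $F$ be a facet and $S=\pi_U(F)$. We claim that $\varphi_F$ is constant on the slice $\{z\in\mathbb R^d:z_S=w\}$, for every $w$ in the projection $U_S$.

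For $k\notin S$, the set $S\cup\{k\}$ is not a face of $\Delta'$. By (3) and (4),

$$(\varphi_F)_\#\nu_S(z,z')=(\varphi_F)_\#\nu_S(z^{\{k\}},z').$$

Here $z'_k$ is arbitrary. So this signed measure is unchanged when we alter the coordinates of $z$ outside $S$ in any way.

Take $(z,z')$ in the open dense set of Step 1. The measure has $2^{|S|}$ distinct atoms. After any such alteration it is still a sum of $2^{|S|}$ signed point masses, so each mass sits at one of those atoms. In particular, $\varphi_F$ takes finitely many values on the slice through $z$. The slice is connected, so $\varphi_F$ is constant on it. These $z$ are dense in $U$, and the claim follows by continuity.

*Step 4: from slices to all of $\mathbb R^d$.* Fix a facet $S$ of $\Delta'$. For each facet $F$ of $\Delta$ with $|F|=|S|$, let $E_F\subseteq\mathbb R^S$ be the closed set of $w$ such that $\varphi_F$ is constant on $\{z_S=w\}$. By Step 3 their union is dense, so these finitely many sets cover $\mathbb R^S$.

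They are also disjoint. A point of $E_F\cap E_{\tilde F}$ with $F\ne\tilde F$ would give a continuous injection of a slice of dimension $d-|S|$ into one of dimension $d-|F\cup\tilde F|<d-|S|$. Since $\mathbb R^S$ is connected, any nonempty $E_F$ is all of $\mathbb R^S$.

Fix one regular $U$ and set $\pi=\pi_U$. We have shown that, for each facet $F$, the map $\varphi$ sends every slice $\{z_{\pi(F)}=w\}$ into a slice $\{x_F=v\}$ of the same dimension. The image is closed because $\varphi$ is a homeomorphism, and relatively open by invariance of domain. It is therefore the whole slice, and $A_{\pi(F)}$ is a function of $x_F$. Applying this to every facet containing $i$ shows that $A_{\pi(i)}$ depends on no coordinate outside $\mathrm{cl}(i)$. □

#### A.1.2 Identifiability Analysis

*Proof of Theorem 2.3.* Let $r$ separate the full-measure set $\Omega$, and let $S\notin\Delta'$. By Lemmas A.1.1 and A.1.2, for a.e. $(z,z')$ the relation $\mu=\varphi_\#\nu_S(z,z')$ has its points in $\Omega$, and

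$$\int r\,d\mu=\square_Ss(z,z')=0 .$$

Separation shows that (4) holds for a.e. $(z,z')$.

*Part 1.* Any $p\in\mathcal P(\Delta)$ equals $e^gp_0$ a.e., with $g$ a $\Delta$-additive function. Then $A_\#p=e^{g\circ\varphi}q_0$. By (4), $\square_S(g\circ\varphi)=0$ a.e. for all $S\notin\Delta'$. Lemma A.1.2 gives $A_\#p\in\mathcal P(\Delta')$.

*Part 2.* For a.e. $z$, both $z$ and $\varphi(z)$ lie in $\Omega$, and $r(\varphi(z))=r(z)$. Applying separation to $\delta_z-\delta_{\varphi(z)}$ gives $\varphi(z)=z$.

*Part 3.* By Lemma A.1.3, $\varphi_i(z)=h_i(z_{\pi(i)})$ a.e. for some map $\pi:[d]\to[d]$. If $\pi$ missed a coordinate, $\varphi$ would be a.e. constant on almost every line in that direction, contradicting injectivity. So $\pi$ is a permutation. Restricting $\varphi$ to almost any line in direction $\pi(i)$ shows that $h_i$ is injective off a null set.

*Part 4.* Testing (4) against continuous functions extends it from a.e. $(z,z')$ to all $(z,z')$. Now apply Proposition A.1.4. □

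*Proof of Corollary 2.4.* Let $\Delta'$ consist of the cliques of $G'$. As above, (4) holds everywhere for $F\in\Delta$. We extend it to every clique $F$ of $G$. By (3), it is enough to treat a non-edge $S=\{k,l\}$ of $G'$.

Write $\varphi_\#\nu_S=\delta_{x^1}-\delta_{x^2}-\delta_{x^3}+\delta_{x^4}$, and set

$$I_1=\{i:x^1_i=x^2_i,\ x^3_i=x^4_i\},\qquad I_2=\{i:x^1_i=x^3_i,\ x^2_i=x^4_i\}.$$

The marginal on $F$ vanishes exactly when $F\subseteq I_1$ or $F\subseteq I_2$. A clique contained in neither has elements $i\notin I_1$ and $j\notin I_2$, possibly equal. Then $\{i,j\}\in\Delta$ is contained in neither, contradicting (4).

Proposition A.1.4 therefore applies to the clique structures of $G$ and $G'$. It embeds $G$ in $G'$. If $G'$ has no more edges, the two graphs are isomorphic and have equally many cliques, so $A$ is aligned. Finally, $j$ belongs to every maximal clique containing $i$ exactly when $N[i]\subseteq N[j]$. □

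### A.2 Typical Priors

*Proof of Theorem 2.5.* Let $r_u=\log(p^u/p_0)$. For both kinds of reference pair,

$$\sup|r_u-r_{u'}|\le2\sum_F\sup|u_F-u'_F|. \tag{5}$$

If $u$ is smooth and compactly supported, then $r_u=\sum_F\rho_F(x_F)$ with locally Lipschitz $\rho_F$. In the directed case this holds because each normalizer equals $1+\int p(t\mid w)(e^{u_F(t,w)}-1)\,dt$, an integral over a bounded interval. By (5), $r_u$ is continuous for every $u\in\mathcal B_\alpha$.

For a relation $\mu$, put

$$D(\mu)=\max_{F\in\Delta}\ \sup\Big\{\int g\,d\mu_F:\ g\text{ is 1-Lipschitz}\Big\}.$$

This is continuous in the points of $\mu$, and vanishes only if all $\mu_F=0$. Let $\Gamma$ be the standard Normal law on $\mathbb R^d$. Define $O_n$ as the set of $u$ for which some compact set $C$, with $\Gamma(C)>1-2^{-n}$, has this property: every relation with points in $C$ and $D(\mu)\ge1/n$ has $\int r_u\,d\mu\ne0$.

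Suppose $u\in\bigcap_nO_n$, with compact sets $C_n$. By the Borel–Cantelli lemma, $\Omega=\liminf C_n$ has full measure. A relation in $\Omega$ with $\int r_u\,d\mu=0$ lies in $C_n$ for all large $n$, so $D(\mu)=0$. Hence the pair is separating. By Baire's theorem, it remains to show that each $O_n$ is open and dense.

*Openness.* For each of the finitely many choices of $N$ and signs, the tuples in $C^N$ with $D(\mu)\ge1/n$ form a compact set. On it, $|\int r_u\,d\mu|$ is bounded away from zero. By (5), the same $C$ works for all nearby $u$.

*Density, undirected case.* It suffices to approximate a smooth, compactly supported $u$. For an integer $R$, a number $\beta\in(0,1)$, and $h$ with $1/h$ an integer, let

$$C=\Big(\bigcup_{-R/h\le k<R/h}[kh,(k+1-\beta)h]\Big)^d .$$

This set omits at most $d\beta(2R)^d$ of the volume of $[-R,R]^d$. Fix $R$, and then $\beta$, so that $\Gamma(C)>1-2^{-n}$ for all such $h$.

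Let $\lambda_h:\mathbb R\to\mathbb R$ equal $kh$ on each interval $[kh,(k+1-\beta)h]$ and be linear in between. It is $\beta^{-1}$-Lipschitz and within $h$ of the identity. Apply it coordinatewise, and set

$$v_F=\chi_F\cdot(\rho_F\circ\lambda_h-\rho_F).$$

Here $\chi_F$ is a fixed smooth cutoff, equal to one on $[-R,R]^F$ and supported in $[-R-1,R+1]^F$. As $h\to0$, we have $\sup|v_F|=O(h)$ while the Lipschitz constant stays bounded. Thus $\|v_F\|_\alpha=O(h^{1-\alpha})$. Since $\alpha<1$, mollification shows that compactly supported Lipschitz functions lie in the closure of $C_c^\infty$.

The function $\rho_F+v_F$ is constant on each of the finitely many disjoint cubes $B$ that form the projection of $C$ to $\mathbb R^F$. Add to $v_F$ arbitrarily small multiples of smooth bumps supported in $[-R-1,R+1]^F$, each equal to one on its own cube and zero on the others. We can do this so that the resulting constants $a_{F,B}$ are jointly linearly independent over $\mathbb Q$. For a relation with points in $C$, the normalizing constant cancels and

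$$\int r_{u+v}\,d\mu=\sum_{F,B}a_{F,B}\,\mu_F(B). \tag{6}$$

The numbers $\mu_F(B)$ are integers, so (6) vanishes only if all of them do. In that case $D(\mu)\le2^d\sqrt d\,h$. Hence $u+v\in O_n$ for small $h$, with $v$ arbitrarily small.

*Density, directed case.* Construct $v$ in the same way. We correct it outside $C$ so that the normalizers do not change. For one node write $x_F=(t,w)$, where $w$ is the value of its parents. Let $b$ be a smooth probability density supported in $[R+2,R+3]$, and put

$$c(w)=\int p^u(t\mid w)\big(e^{v_F(t,w)}-1\big)\,dt,\qquad v'_F=v_F+\log\Big(1-\frac{c(w)b(t)}{p^u(t\mid w)}\Big).$$

The added term is supported in a fixed compact set, on which $p^u(t\mid w)$ is Lipschitz and bounded below. So for small $v_F$, the function $v'_F$ is well defined, Lipschitz and compactly supported, with $\|v'_F\|_\alpha=O(\|v_F\|_\alpha)$.

Since $v_F$ vanishes wherever $b(t)\neq0$, we have $p^ue^{v'_F}=p^ue^{v_F}-cb$, which integrates to one in $t$. Thus $r_{u+v'}=r_u+\sum_Fv_F$ on $C$. Equation (6) holds for $v'$, and $u+v'\in O_n$. □

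*Proof of Theorem 2.6.* Choose $\beta\in(0,1/2)$ with $d2^dH(\beta)<1$, where $H$ is the binary entropy in bits. Define increasing compact sets

$$E_j=\Big\{\sum_k2^{-k}\xi_k:\ \xi_k\in\{0,1\},\ \sum_{k\le n}\xi_k\le\beta n\text{ for all }n\ge j\Big\}.$$

By the strong law of large numbers, $U\in\bigcup_jE_j$ almost surely. So $\Omega=\{x:\tau(x_i)\in\bigcup_jE_j\text{ for all }i\}$ has full measure. For $n\ge j$, the set $E_j$ is covered by at most $2^{nH(\beta)}$ intervals of length $2^{-n}$.

Fix $j$, $N\le2^d$ and the signs. Let $V$ be the set of vectors $\int T\,d\mu$, over relations with all $\tau(x^k_i)\in E_j$. Because $T$ is a polynomial in these numbers, $V$ is covered by at most $2^{ndNH(\beta)}$ sets of diameter $O(2^{-n})$.

Fix an integer $R$, and consider one covering set. The $\theta$ with $|\theta|\le R$ that are orthogonal to one of its vectors of norm at least $1/R$ lie in a slab of width $O(2^{-n})$. The total volume of these $\theta$, over all covering sets, is $O(2^{n(dNH(\beta)-1)})$, which tends to zero. A countable union shows that for a.e. $\theta$, every relation in $\Omega$ satisfies

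$$\theta^\top\!\int T\,d\mu=0\ \Longrightarrow\ \int T\,d\mu=0 .$$

Take $\theta=\eta_1-\eta_0$, so that the left side says $\int r\,d\mu=0$. The right side, together with $\sum_k\sigma_k=0$, says that the image of each $\mu_F$ under $\tau$ annihilates all polynomials of degree less than $2^d$. This image has at most $2^d$ atoms, and such a polynomial can isolate any one of them. So it is zero. Since $\tau$ is injective, $\mu_F=0$. □

*Proof of Theorem 2.7.* Write $r=\sum_ir_i$. In the variable $t=\Phi(x_i)\in(0,1)$, we have $r_i=g_i+\kappa W_i$ up to a constant, with $g_i$ continuous and deterministic. The local maximizers of $r$ form the product $M=\prod_iM_i$, where $M_i$ is the set of local maximizers of $r_i$.

*Almost surely, $M$ is dense.* Suppose $g_i+\kappa W_i$ were nondecreasing on a fixed compact interval with positive probability. The difference of two independent copies of $W_i$ would then have bounded variation there with positive probability, which is false. The nonincreasing case is the same. So almost surely $r_i$ is monotone on no rational interval.

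A continuous function with no local maximizer in an open interval attains its maximum over each compact subinterval at an endpoint. It is therefore quasiconvex, and monotone on some subinterval. Hence $M_i$ is dense.

*Almost surely, $r$ separates $M$.* Consider a relation in $M$ with some nonzero one-dimensional marginal. Enclose the atoms of each marginal in disjoint closed rational intervals on which they are maximizers. Then

$$\int r\,d\mu=\sum_{i,a}c_{ia}\max_{I_{ia}}(g_i+\kappa W_i),$$

a nonempty sum with nonzero integer coefficients. There are countably many such expressions, so it suffices to show that each is almost surely nonzero.

Choose an index $i$ that occurs, and its rightmost interval $I_{ia}$. Take $t<t'$ to the left of $I_{ia}$ and to the right of the other intervals for $i$. The sum is $\kappa c_{ia}(W_i(t')-W_i(t))$ plus an independent random variable, so its law has no atoms.

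*Identification.* Fix a realization with both properties, and any equivalent parametrization as in the Theorem. By Lemmas A.1.1 and A.1.2 and continuity, $r\circ\varphi=\sum_js_j(z_j)$ everywhere, with continuous $s_j$. Homeomorphisms preserve local maximizers, so $A(M)$ is a dense product set.

For $z,z'\in A(M)$ and $j\neq k$, the relation $\varphi_\#\nu_{\{j,k\}}(z,z')$ lies in $M$ and annihilates $r$. Its one-dimensional marginals therefore vanish. By Lemma A.1.3, each $\varphi_i$ depends on a single coordinate on $A(M)$, and by continuity on all of $\mathbb R^d$. Injectivity forces every coordinate to be used. □

### A.3 Smooth Priors and Inference

*Proof of Proposition 2.8.* The vector of $k-1$ ratios $p_c/p_0$ has constant rank, at most $d-2$, on some open set. By the constant rank theorem, there is a $C^1$ chart containing a closed cube of points $(a,b)\in[0,1]^{d-2}\times[0,1]^2$ on which the ratios depend only on $a$.

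In this chart $p_0$ has a continuous positive density. Restrict it to the cube. Replace $b_1$ by its conditional distribution function given $a$, and $b_2$ by its conditional distribution function given $(a,b_1)$. This is a homeomorphism of the cube, after which $b$ is uniform given $a$.

Now rotate $b$ about the center of the square, by an angle that depends continuously on $a$ and on the distance to the center. Choose the angle small, not identically zero, and compactly supported in $(0,1)^{d-2}\times(0,1/2)$. Extend the resulting map by the identity. It preserves $p_0$ and the ratios, hence every prior.

Suppose this map $A$ were aligned and $[d]\notin\Delta$. For each $i$, we may move a coordinate outside $\mathrm{cl}(i)$ arbitrarily far away without changing $A_{\pi(i)}$. Far away, $A$ is the identity. So that coordinate is not $\pi(i)$, and $A_{\pi(i)}(x)=x_{\pi(i)}$ for all $x$. Then $A$ is the identity, a contradiction. □

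*Proof of Theorem 3.1.* Call $z$ a *summit* of a continuous function $g$ if it maximizes $g$ on the path component of $\{g>g(z)-3\varepsilon\}$ that contains it. Homeomorphisms preserve this notion.

The summits of $s$ form the product $Z$ of the sets of summits of the $s_j$. One inclusion follows by restricting to coordinate lines. For the other, take the product of the one-dimensional components. Inside it $s\le s(z)$, and on its boundary $s\le s(z)-3\varepsilon$.

The cube $[-1,1]^d$ is divided into $n^d$ cells, each containing one peak $y\in M$. The maximum of $s\circ A$ on that cell is at least $r(y)-\varepsilon$, while $s\circ A\le r(y)-4\varepsilon$ on its boundary. So each cell contains a summit of $s\circ A$.

Conversely, let $x$ be a summit of $s\circ A$. Moving each coordinate uphill gives a path from $x$ to some $y\in M$ along which every $r_i$ is nondecreasing. On this path $s\circ A\ge s(A(x))-2\varepsilon$. Therefore

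$$r(y)-\varepsilon\le s(A(y))\le s(A(x))\le r(x)+\varepsilon\le r(y)+\varepsilon .$$

In particular $r_i(x_i)\ge r_i(y_i)-2\varepsilon$ for each $i$, so $x$ is interior to the cell of $y$.

Let $\psi(z)$ be the peak of the cell containing $\varphi(z)$. We have shown that $\psi:Z\to M$ is well defined and surjective, with $|s-r\circ\psi|\le\varepsilon$. Hence $|\square_{\{j,k\}}(r\circ\psi)|\le4\varepsilon$ on $Z$ for $j\neq k$. By the third comb condition and Lemma A.1.3, each $\psi_i$ is a function of one coordinate $z_{\pi(i)}$.

The image of a cell under $A$ has diameter at most $\delta=\sqrt d\,L\ell$. Fix $k$, and let $x,x'\in[-1,1]^d$ agree in every coordinate $i$ with $\pi(i)=k$. Choose cells containing them that agree in those coordinates, and points $z,z'\in Z$ in the images of these cells. Replacing $z_k$ by $z'_k$ does not change $\psi(z)$, so $|z_k-z'_k|\le\delta$. It follows that

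$$|A_k(x)-A_k(x')|\le3\delta .$$

If $\pi$ missed $k$, this would confine $A([-1,1]^d)$ to a slab of width $3\delta<2/L$. But that set contains the ball of radius $1/L$ about $A(0)$. So $\pi$ is a permutation, and the last display is the claim. □

*Proof of Proposition 3.2.* Suppose the claim fails along a sequence $\gamma_n\to0$. By compactness, pass to a subsequence along which all decoders and priors converge locally uniformly. The priors then converge in total variation by Scheffé's lemma, so the laws of $Y$ converge weakly.

The limits are equivalent parametrizations $(f;p_0,p_1)$ and $(\tilde f;q_0,q_1)$ with proper continuous injective decoders. By Theorem 2.3, $f=\tilde f\circ A$ for an aligned $A$. Then $f_n-\tilde f_n\circ A\to0$ uniformly on $\{|x|\le R\}$, a contradiction. □
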